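# OPTIMAL MEASUREMENT BOUNDS FOR ESTIMATING THE ERROR OF THE BEST k-TERM REPRESENTATION, WITH AND WITHOUT ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Described are matching upper and lower bounds on the number of exact real linear measurements needed to estimate the squared Euclidean error of a signal's best $k$-term representation. The estimate must be within a factor $1\pm\varepsilon$, with probability $2/3$ for each signal. For $\varepsilon\le1/4$ and signal length at least $C(k+\varepsilon^{-3})$, the number is $\Theta(k+\varepsilon^{-2}\log^2(2k))$ for non-adaptive measurements and $\Theta(k+\varepsilon^{-2})$ for adaptive measurements. Decoding time and randomness are unrestricted.

## REFERENCES CITED

1. G. Cormode, S. Muthukrishnan. U.S. Patent 7,584,396, 2009.
2. E. Price, D. Woodruff. (1+ε)-approximate sparse recovery. arXiv:1110.4414.
3. Y. Li, H. Lin, D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. arXiv:2408.08494.
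4. V. Nakos, Z. Song. Stronger ℓ2/ℓ2 compressed sensing; without iterating. arXiv:1903.02742.
5. H. Lin, H.-A. Nguyen, D. Woodruff. On sketching trimmed statistics. arXiv:2506.07342.
6. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
7. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
8. M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
9. D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270.
10. P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS 2011.
11. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NIPS 2011.
12. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
13. Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. SIAM J. Matrix Anal. Appl., 2005.

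## BACKGROUND

Compressed Sensing judges a reconstruction of a signal $A$ against the error $\|A-R^k_{opt}\|_2^2$ of its best $k$-term representation. Cormode and Muthukrishnan [1] state their guarantees in terms of this error, and each of their independent claims includes a step that determines it. Their dictionary has $O(\varepsilon^{-2}k\log^3n)$ vectors.

This paper asks how far the dictionary can shrink when that step is the only goal. The error is a single number, so estimating it need not require locating the coefficients that achieve it.

## SUMMARY OF THE RESULTS

Let $R_k(x)$ be the sum of the squares of all but the $k$ largest entries of $x\in\mathbb R^n$. A *scheme* takes randomized linear measurements and, for each fixed $x$, outputs $(1\pm\varepsilon)R_k(x)$ with probability at least $2/3$. An *adaptive* scheme may choose each measurement after seeing the earlier answers.

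Let $k\ge1$, $0<\varepsilon\le1/4$ and $n\ge C(k+\varepsilon^{-3})$, where $C$ is a large absolute constant.

**Theorem 1.** The least number of measurements of a non-adaptive scheme is $\Theta(k+\varepsilon^{-2}\log^2(2k))$.

**Theorem 2.** The least number of measurements of an adaptive scheme is $\Theta(k+\varepsilon^{-2})$.

Both upper bounds hold for every $n$.

## DESCRIPTION OF THE DRAWINGS

FIG. 1 shows the two decoding procedures.

```
non-adaptive:  predict each bucket --> correct on a sample --+
                   (Lemma 8)              (Lemmas 6, 7)      +--> search
adaptive:      isolate large entries, then subsample --------+   (Lemma 5)
                   (Lemma 9)
                                FIG. 1
```

## DETAILED DESCRIPTION

As in [1], $\Psi$ is an orthonormal dictionary and the measurement vectors are the rows of $T\Psi$. By Parseval's equality, it suffices to apply the transform matrix $T$ to $x=\Psi A$. Write $R=R_k(x)$ and $\ell=\log(2k)$. The restriction of $x$ to a set $S$ is $x_S$. The sign $\lesssim$ hides absolute constants, and symbols introduced within a proof are local to it.

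For a threshold $\tau\ge0$, put
$$\Phi_\tau(x)=\sum_i\min(x_i^2,\tau),\qquad E_\tau(x)=\sum_{x_i^2<\tau}x_i^2,\qquad F(\tau)=\Phi_\tau(x)-k\tau .$$
With entries numbered by decreasing magnitude,
$$G(\tau):=R-F(\tau)=\sum_{i\le k}(\tau-x_i^2)_++\sum_{i>k}(x_i^2-\tau)_+ .\tag{1}$$
Thus $F$ is concave and attains its maximum $R$ at $\tau=x_{k+1}^2\le R$.

Of the attributes by which [1] evaluates a scheme, only the dictionary size and the error guarantee are optimized here. All random choices are fully independent, and some decoding steps use exhaustive search.

**Prior analyses.** Recovering a near-optimal $k$-term representation non-adaptively takes $\Omega(k/\varepsilon^2)$ measurements [2]. For the error alone, Li, Lin and Woodruff [3] observe that hashing removes the dependence on $n$, giving $O(k\log k)$ measurements at fixed accuracy. Their approach, followed by standard recovery, gives $O(k\varepsilon^{-2}\log(k/\varepsilon))$ in general. This is the closest earlier work.

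Nakos and Song [4, Lemma 1.5] obtain from $O(1)$ measurements a number in $[R_{c_1k}/10,R_k]$ with probability $0.99$, where $c_1$ is a constant. That result is used below. The sketches of [5] estimate the energy of the largest entries under a condition on the signal. In contrast to recovery, the present bounds have no term $k/\varepsilon^2$, and they hold for every signal.

Several ingredients are borrowed:

- Hiding entries in Gaussian noise follows [2], and comparing two mixtures is standard for nonsmooth functionals [6].
- The estimators use precision sampling [7] and multilevel Monte Carlo [8], which was applied to sketches in [9].
- Locating a dominant entry by a ratio of measurements follows [10].
- The search combines quartile elimination [11] with random thresholds as in [12].
- Lemmas 3 and 4 are standard Gaussian devices.

### Lower bounds

**Lemma 1.** Every scheme, adaptive or not, uses $m\gtrsim k+\varepsilon^{-2}$ measurements.

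*Proof.* The measurement vectors may be taken orthonormal.

First compare $N(0,I_n)$ with $N(0,(1+8\varepsilon)I_n)$. The function $\sqrt{R_k}$ is 1-Lipschitz and has median $\gtrsim\sqrt n$. By Gaussian concentration, a scheme distinguishes the two laws with constant advantage. The answers are independent Gaussians with total KL divergence $O(m\varepsilon^2)$, so $m\gtrsim\varepsilon^{-2}$.

Next restrict to $k+1$ coordinates. Compare a standard Gaussian $x$, for which $R>0$, with the same vector after a random coordinate $j$ is zeroed, for which $R=0$. Let $\Pi$ project onto the measurement vectors. For fixed $j$, a transcript with $\Pi_{jj}\le1/2$ has likelihood ratio
$$(1-\Pi_{jj})^{-1/2}\exp\Big(-\frac{(\Pi x)_j^2}{2(1-\Pi_{jj})}\Big)\ge1-(\Pi x)_j^2 .$$
The total variation distance is therefore at most $\mathbb E[2\Pi_{jj}+(\Pi x)_j^2]=3m/(k+1)$. It must be at least $1/3$. ∎

The next example hides slightly reduced entries, at many scales, among far more numerous equal entries. The number of scales costs one logarithm. Telling a reduced entry from the equal ones costs another.

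**Lemma 2.** If $L=\lfloor\log_{16}\min(k,1/\varepsilon)\rfloor$ exceeds a large constant, every non-adaptive scheme uses $m\gtrsim L^2/\varepsilon^2$ measurements.

*Proof.* Put $s=4^L$, $J=16^L$ and $p=s/(4LJ)$. For $1\le l\le L$, put $\delta_l=40\varepsilon2^l\le1/2$ and $\beta_l=2^{-l}$. The law $\pi_0$ gives mass $p$ to each $\delta_l$, and $\pi_1$ gives it mass $p(1+\beta_l)$. Both put their remaining mass at $0$.

Set $k-J+s$ fixed coordinates to $2$. On the other $n'$ coordinates use
$$w+\sum_{i=1}^J(1-d_i)e_{a_i},\qquad w\sim N(0,(s/n')I).$$
The positions $a_i$ are independent and uniform. The $d_i$ are independent, all from $\pi_0$ or all from $\pi_1$.

*The errors differ.* With probability $0.99$, the following all hold:

- The positions are distinct, and at most $s$ of the $d_i$ are nonzero.
- $\|w\|_\infty<1/2$ and $\|w\|^2=(1\pm\varepsilon/10)s$.
- The energy of $w$ on the positions is at most $c\varepsilon^2s$, for a small constant $c$.

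In that event,
$$R=2s-\sum_i(2d_i-d_i^2)\pm\varepsilon s/2 .$$
The sum has variance $O(Jp\sum_l\delta_l^2)=O(\varepsilon^2s^2/L)$. Its two means differ by at least $Jp\sum_l\beta_l\delta_l=10\varepsilon s$. Since $R\le3s$, a scheme distinguishes the two cases with constant advantage.

*Reduction to independent observations.* Fix $T$, with rows orthonormal on the $n'$ coordinates, and reveal the positions. The observation is equivalent to $Bd+N(0,I)$, where $B$ has columns $\sqrt{n'/s}\,Te_{a_i}$.

Let $P_i=\sum_j|(B^\top B)_{ij}|$. Diagonal dominance gives $B^\top B\preceq\operatorname{diag}(P)$. The observation can therefore be simulated from independent variables $d_i+N(0,1/P_i)$, by applying $B$ and adding Gaussian noise. Zero columns are ignored. Since $\operatorname{tr}T^\top T=\|T^\top T\|_F^2=m$,
$$\mathbb EP_i\le(m+J\sqrt m)/s .\tag{2}$$

*One observation.* Fix a precision $P$ and put $t_l=\delta_l\sqrt P$. Let $\varphi_l$ be the density of $N(t_l,1)$, with $t_0=0$. The two rescaled densities satisfy
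$$f_1-f_0=p\sum_l\beta_l(\varphi_l-\varphi_0),\qquad f_0\ge\tfrac12\varphi_0+p\sum_{l\ge1}\varphi_l .$$
To bound $\chi^2=\int(f_1-f_0)^2/f_0$, split the levels in two and use $\beta_lt_l=40\varepsilon\sqrt P$.

If $t_l^2\le L$, then $\int(\varphi_l-\varphi_0)^2/\varphi_0=e^{t_l^2}-1\le t_l^2e^L$. By the triangle inequality these levels contribute $O(p^2L^2e^L\varepsilon^2P)$. This is $O(p\varepsilon^2P/L)$ because $p=4^{-L}/(4L)$.

Over the remaining levels, the geometric sum $\sum\beta_l$ is $O(\varepsilon\sqrt{P/L})$. Cauchy–Schwarz gives $(p\sum\beta_l\varphi_l)^2/f_0\le p\sum\beta_l^2\varphi_l$, and the $\varphi_0$ term contributes at most $2p^2(\sum\beta_l)^2$. Hence $\chi^2\lesssim p\varepsilon^2P/L$.

KL divergence is at most $\chi^2$ and adds over the $J$ observations. By (2), its expected total is $O(\varepsilon^2(m+J\sqrt m)/L^2)$. This must be $\gtrsim1$. As $J\le1/\varepsilon$, it follows that $m\gtrsim L^2/\varepsilon^2$. ∎

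If $k\le\varepsilon^{-3}$, then $\ell\lesssim L+1$. Otherwise $\varepsilon^{-2}\ell^2\lesssim k$. Lemmas 1 and 2 therefore prove both lower bounds.

### Gaussian measurements

The transform matrix is a stack of blocks with independent randomness. By linearity, the decoder may subtract a vector computed from other blocks before decoding a given block. A Gaussian block with $m$ rows gives the *norm estimate* $\|v\|^2\chi_m^2/m$.

**Lemma 3.** Let $\mathcal U$ be a finite family of subspaces of dimension at most $D$. From $m\ge2D+2$ Gaussian measurements of $z$, one can find $\hat z\in\bigcup\mathcal U$ such that, with probability $1-O(e^{-cm})$,
$$\|\hat z-z\|^2\lesssim|\mathcal U|^{4/m}\operatorname{dist}\big(z,\textstyle\bigcup\mathcal U\big)^2 .$$

*Proof.* Let $\Gamma$ be the matrix, let $\hat z$ minimize $\|\Gamma(\hat z-z)\|$ over the union, and let $z^*$ be a nearest point of the union to $z$. With the stated probability,
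$$\|\Gamma(\hat z-z^*)\|\le2\|\Gamma(z-z^*)\|\le4\sqrt m\|z-z^*\|.$$
A Gaussian matrix with $m$ rows and at most $m/2$ columns has least singular value below $t\sqrt m$ with probability at most $(Ct)^{m/2}$ [13]. Apply this to each space $U+\mathbb Rz^*$, with $t=|\mathcal U|^{-2/m}/(eC)$. ∎

**Lemma 4.** From $m$ Gaussian measurements of $u$ and a bound $U\ge\|u\|^2$, the decoder can produce a vector within total variation distance $0.001$ of $N(u,(CU/m)I)$.

*Proof.* Scale so that $U=1$; the case $u=0$ is immediate. Let $y=\Gamma u$ and $a=\|y\|^2/(m\|u\|^2)\sim\chi^2_m/m$. Given $y$, the vector $\Gamma^\top y/m$ is Gaussian with mean $au$. Its variance is $\|y\|^2/m^2$ in directions orthogonal to $u$, and zero along $u$.

If $\|y\|^2\le Cm/2$, add isotropic noise of variance $C/m-\|y\|^2/m^2$. The result differs from the target only along $u$, with distance $O(\sqrt{m/C}\,|a-1|+a/C)$. The expected distance, including the excluded case, is $O(C^{-1/2})$. ∎

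### Searching for the threshold

**Lemma 5.** Let $f$ be continuous and concave on a compact interval, with maximum $M>0$, and suppose $g=M-f\le\varepsilon^{-7}M$. Let $\hat f$ be a random function and $\mathcal E$ an event such that, at every interior point,
$$\mathbb E\,1_{\mathcal E}|\hat f-f|\lesssim\varepsilon M+\sqrt{\varepsilon Mg}+\sqrt\varepsilon\,g .\tag{3}$$
For small enough $\varepsilon$, evaluations of $\hat f$ yield $M\pm O(\varepsilon M)$, except with probability $\Pr[\mathcal E^c]+0.01$.

*Proof.* Fix a large constant $K$, with $K\varepsilon\le1/8$. At each step, evaluate the function at the three quartiles of the current interval. Call the values $f_1,f_2,f_3$, their maximum $u$, and their range $\rho$. Draw fresh uniform variables $\kappa\in[K\varepsilon,2K\varepsilon]$ and $\vartheta\in[-1/2,1/2]$.

If $\rho\le\kappa u$, return $u$. Otherwise, drop the left quarter if $f_1-f_3<\vartheta\rho$, and drop the right quarter if not.

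First run this on $f$. By concavity, the smallest value is $f_1$ or $f_3$. A new endpoint therefore has value at most $u-\rho/2$, so the maximizers stay in the interval. Concavity also gives $M\le u+\rho$. Consequently:

- $g\le2\rho$ at the three points, and $g\ge\rho/2$ at a new endpoint.
- A continuing step has $\rho\ge K\varepsilon M/2$.
- The returned value is within $2K\varepsilon M$ of $M$.

Moving an endpoint multiplies its distance to a maximizer, and hence its value of $g$, by at most $3/4$. So each dyadic range contains $O(1)$ of the values $\rho$, and there are $O(\log(1/\varepsilon))$ steps.

Now run the procedure on $\hat f$ with the same draws. At a step of the exact run, let $e$ be the largest of the three evaluation errors, and put $\bar\rho=\max(\rho,K\varepsilon M)$. The decisions differ only if $|\rho-\kappa u|\le3e$, or if the step continues and $|f_1-f_3-\vartheta\rho|\le3e$.

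Each event has probability $O(e/\bar\rho)$ over the fresh draws. For the first, note that either $\rho>4K\varepsilon M$, so that $\rho-\kappa u\ge\rho/2$, or else $u\ge M/2$.

The exact run is independent of $\hat f$, so (3) applies at its points. Summing over steps bounds the probability of a disagreement on $\mathcal E$ by $O(K^{-1/2}+\sqrt\varepsilon\log(1/\varepsilon))$. The same bound covers the event that $e>K\varepsilon M$ at the last step. ∎

### Defining the non-adaptive transform matrix

It suffices to achieve relative error $O(\varepsilon)$. By decreasing $\varepsilon$, assume $\varepsilon\le c_0\ell/\sqrt k$ for a small constant $c_0$. Then $k\le\varepsilon^{-3}$, and the budget is $O(\varepsilon^{-2}\ell^2)$ rows.

*Reducing the length.* Let $M=k+\lceil(k/\varepsilon)^2\rceil$, and hash $x$ with random signs into $N=CM^2$ buckets. Let $w$ be the image of the entries outside the top $M$. Then $\operatorname{Var}\|w\|^2\le2R^2/N$ and $\mathbb E\|w\|_4^4\lesssim(\varepsilon R/k)^2$. The expected energy of $w$ in the buckets of the top $M$ entries is at most $\varepsilon^2R$.

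With probability $0.99$, the top $M$ entries are separated and these bounds hold up to constants. Deleting $w$ from their buckets changes $\sqrt{R_k}$ by $O(\varepsilon\sqrt R)$. After this deletion, $R_k$ is within $k\|w\|_\infty^2+O(\varepsilon R)=O(\varepsilon R)$ of $R$. So assume from now on that $x\in\mathbb R^N$.

*Bounding the threshold.* Apply Lemma 3 to $k$-sparse vectors with $O(k+k\log N/\ell)=O(k+\varepsilon^{-2})$ rows. The resulting squared error lies between $R$ and $O(kR)$. A norm estimate gives a number $b$ with $R\le b\lesssim kR$, with probability $0.99$. Condition on this $b$. If $b=0$, output $0$.

For a set $S$, write
$$\Phi^S_\tau=\|x_{S^c}\|^2+\Phi_\tau(x_S),\qquad E^S_\tau=\|x_{S^c}\|^2+E_\tau(x_S).$$

**Lemma 6.** Suppose other blocks supply a set $S$ of size at most $s$ and a $\kappa$-sparse vector $\hat x$. Put $V=\|x-\hat x\|^2$. Then $O(\kappa+\varepsilon^{-2}\log^2(2s))$ further non-adaptive rows give estimates $\hat\Phi_\tau$ such that, for one event $\mathcal E$ of probability at least $0.99$ and every $\tau>0$,
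$$\mathbb E\,1_{\mathcal E}|\hat\Phi_\tau-\Phi^S_\tau|\lesssim\varepsilon\sqrt{(V+E^S_{\tau/2})(V+E^S_\tau)} .$$

*Proof.* Put $v=x-\hat x$, $\lambda=\sqrt\tau$ and $H=\{i\in S:|\hat x_i|\ge\lambda/2\}$. Define
$$\Delta_i=\tau-x_i^2,\qquad\delta_i(y)=\lambda-|y|\qquad(i\in H),$$
and reverse both signs for $i\in S\setminus H$. Then
$$\Phi^S_\tau=\tau|H|+\|x_{H^c}\|^2-\sum_{i\in S}(\Delta_i)_+ .$$

Take $\kappa+\lceil\varepsilon^{-2}\rceil$ Gaussian rows and project away the columns in $H$. This estimates $\|x_{H^c}\|^2$ with expected relative error $O(\varepsilon)$. Moreover, $\|x_{H^c}\|^2\lesssim V+E^S_{\tau/2}$, since $|v_i|\gtrsim|x_i|$ whenever $i\in S\setminus H$ and $x_i^2\ge\tau/2$.

Call $i$ *wrong* if $\Delta_i>0$, and put $\mu_i=\max(\lambda,|x_i|)$. A wrong $i\in H$ has $|x_i|<\lambda\le2|x_i|+2|v_i|$. A wrong $i\notin H$ has $\mu_i\le2|v_i|$. Hence
$$\sum_{\text{wrong }i}\mu_i^2\lesssim V+E^S_\tau,\qquad \Delta_i\le2\mu_i\delta_i(x_i)\ \text{ for wrong } i.\tag{4}$$

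*Measurements.* Let $L=\lceil\log_4s\rceil$. Give each coordinate an independent depth $D_i\le L$ with $\Pr[D_i\ge l]=4^{-l}$. Form a vector listing $2^lv_i$ twice for each $0\le l\le D_i$. Its expected energy is $2(L+1)V$.

Obtain $\hat V\in[V,2V]$ by a norm estimate, and apply Lemma 4 to this vector with $O(\varepsilon^{-2}(L+1)\log(2s))$ rows. Outside a coupling failure of probability $0.005$, the decoder sees the entries with $l\le D_i$ of two independent arrays
$$Y_{il},\,Y'_{il}\sim N(x_i,4^{-l}\sigma^2),\qquad\sigma^2=\varepsilon^2\hat V/\log(2s).$$
These arrays have independent entries and are independent of the depths.

Let $\eta=C\varepsilon\sqrt{\hat V}$ and $\eta_l=2^{-l}\eta$. With probability $0.999$, $|Y_{il}-x_i|\le\eta_l$ for all $i\in S$ and $l\le L$. Fix such $\hat V$ and $Y$.

*Estimator.* Let $l$ be the first level with $\delta_i(Y_{il})>2\eta_l$. Put $X_i=4^l1[l\le D_i]\hat\Delta_i$, where $\hat\Delta_i$ is $\Delta_i$ with $x_i^2$ replaced by $(Y'_{il})^2-4^{-l}\sigma^2$. If there is no such level, put $X_i=0$. The $X_i$ are computable from the observed entries and are conditionally independent.

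If $l$ exists, then $i$ is wrong, $\eta_l\le\mu_i$, $\mathbb EX_i=\Delta_i$, and $\operatorname{Var}\hat\Delta_i\lesssim\mu_i^2\eta_l^2$. If also $l\ge1$, minimality gives $\delta_i(x_i)\le6\eta_l$. In either case, $\operatorname{Var}X_i\lesssim\mu_i^2\eta^2$.

A wrong $i$ with no such level has $\Delta_i\le6\mu_i\eta_L$. Since $2^{-L}\sqrt s\le1$, both the bias and the standard deviation of $\sum_{i\in S}X_i$ are $O(\eta(\sum_{\text{wrong}}\mu_i^2)^{1/2})$. Now apply (4). ∎

**Lemma 7.** Let $|S|>k$ and $R'=R_k(x_S)+\|x_{S^c}\|^2$. Suppose that, for $0<\tau\le b$,
$$\mathbb E\,1_{\mathcal E}|\hat\Phi_\tau-\Phi^S_\tau|\lesssim\varepsilon\sqrt{(R'+E^S_{\tau/2})(R'+E^S_\tau)} .\tag{5}$$
Then $R'$ can be estimated with relative error $O(\varepsilon)$, except with probability $\Pr[\mathcal E^c]+0.01$.

*Proof.* Here let $F(\tau)=\Phi^S_\tau-k\tau$ and $G=R'-F$, so that (1) holds for the entries of $x_S$. Let $U$ have density $2u$ on $[0,1]$, and put $f(\tau)=\mathbb E_UF((1-\varepsilon U)\tau)$. Define $\hat f$ likewise from $\hat\Phi$.

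The function $f$ is concave. Since $F(0)\ge0$, its maximum $M$ on $[0,b]$ lies in $[(1-\varepsilon)R',R']$. Also $M-f\lesssim k^2M$, so $M-f\le\varepsilon^{-7}M$.

Put $\bar G=R'-f(\tau)$. Let $\nu(t)$ count the top $k$ entries of $x_S$ whose squares are below $t$. For $t\in[(1-\varepsilon)\tau,\tau]$, identity (1) gives
$$E^S_{t/2}\le R'+2\bar G,\qquad E^S_t\le R'+\tau\nu(t).$$
It also gives $G(t)\ge\int_0^t\nu$, and so
$$\bar G\ge\varepsilon\tau\int_0^1u^2\nu((1-\varepsilon u)\tau)\,du .$$
By Cauchy–Schwarz, $\mathbb E_U\sqrt{\tau\nu((1-\varepsilon U)\tau)}\le2\sqrt{\bar G/\varepsilon}$. Averaging (5) therefore yields
$$\mathbb E\,1_{\mathcal E}|\hat f-f|\lesssim\varepsilon\sqrt{R'+\bar G}\,\Big(\sqrt{R'}+\sqrt{\bar G/\varepsilon}\Big).$$
As $\bar G\le M-f+\varepsilon R'$, this implies (3). Apply Lemma 5. ∎

Supplying $\hat x$ by Lemma 3 costs $k\log N$ rows, which can exceed the budget. The next lemma makes it enough to recover a small sample of $x$. It locates each large entry only as finely as its magnitude allows.

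**Lemma 8.** For large $k$, there are a random partition into buckets $B$, independent of $x$, and $O(k)$ non-adaptive rows giving predictions $C_B(\tau)$, with the following property. For one event $\mathcal E$ of probability at least $0.98$ and every $0<\tau\le b$,
$$\mathbb E\,1_{\mathcal E}\Big(\sum_B(C_B(\tau)-\Phi_\tau(x_B))^2\Big)^{1/2}\lesssim\sqrt{\ell/k}\,\sqrt{(R+E_{\tau/2})(R+E_\tau)} .$$

*Proof.* Let $V$ be the larger of the estimate from [4] and $b/(Ck)$. With probability $0.99$,
$$R_K/10\le V\le R,\qquad b\lesssim kV,$$
for a fixed $K$ with $2k\le K=O(k)$. Condition on such a $V$. Call the top $K$ entries *heads* and the others the *tail*. All remaining failure probabilities total $o(1)$ as $k\to\infty$.

Let $t_0=\sqrt\ell$ and $t_{r+1}=t_r^2$, for as long as $t_r\le k^3$. Then $\sum_r\log t_r=O(\ell)$, and $\sum_rt_r^{-c}\log t_r=o(1)$ for each fixed $c>0$. Let $A_r$ consist of the heads with $x_i^2\ge\sqrt{t_r}\,V/k$, and put $W_r=\|x_{A_r^c}\|^2\lesssim\sqrt{t_r}\,V$.

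Give each coordinate a random sign, a random bucket among $N_*=\lceil k\ell^3\rceil$, and a uniform label $\omega_i\in[0,1)^{80}$. At resolution $r$, split each bucket into *cells* using a label grid of side $1/M_r$, where $M_r=\lceil t_r^{1/20}\rceil$. The number $N_r$ of cells satisfies $N_*t_r^4\le N_r\le kt_r^{O(1)}$. Let $H$ and $H_r$ map a vector to its signed bucket sums and cell sums.

*Step 1: reading labels.* Let $Y(x)$ list the signed sum of the vectors $x_i(1,\omega_i)$ in each bucket. Apply Lemma 3 to vectors supported on $K$ buckets. Here $\log|\mathcal U|\lesssim k\log\ell$, so $O(k)$ rows make $|\mathcal U|^{4/m}\le\ell^{1/40}$. Markov's inequality for the tail then gives
$$\|\hat Y-Y(x_{\rm heads})\|^2\le\ell^{1/10}V .$$

Read a label from each bucket by dividing its last 80 entries by its first, choosing arbitrarily if the result is invalid. A head $i\in A_r$ has its bucket in the support of $\hat Y$, and its cell read correctly, unless one of the following occurs:

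- It shares its bucket with another head. The expected number of these is $O(k/\ell^3)$.
- Its label is within $M_r^{-2}$ of a cell boundary. The expected number is $O(kt_r^{-1/20})$.
- It is the only head in its bucket, but the error there exceeds $|x_i|/(4M_r^2)$. The number is $O(k\ell^{1/10}M_r^4/\sqrt{t_r})=O(kt_r^{-1/10})$.

So, simultaneously for all $r$, there are at most $s_r=\lceil k(t_r^{-1/40}+\ell^{-2})\rceil$ exceptions.

*Step 2: bucket values.* Apply Lemma 3 to $Hx$, allowing the support of $\hat Y$ together with any $s_0$ further buckets. This family contains $Hx_{A_0}$ and has $\log|\mathcal U|\lesssim k$. Thus $O(k)$ rows give $\bar z$ with $\|\bar z-Hx\|\lesssim\|Hx_{A_0^c}\|$.

*Step 3: cell values.* Let the isometry $J_r$ move each bucket's value to the cell read in Step 1. The vector $H_rx_{A_r}-J_rHx_{A_r}$ is $2s_r$-sparse. Apply Lemma 3 to $H_rx-J_r\bar z$, with $2s_r$-sparse vectors and $O(s_r\log t_r)$ rows. This gives $\hat z_r$ with
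$$\|H_rx-\hat z_r\|^2\lesssim Z_r:=\|H_rx_{A_r^c}\|^2+\|Hx_{A_r^c}\|^2+\|Hx_{A_0^c}\|^2 .$$
The total over $r$ is $O(k)$ rows. Since $\mathbb EZ_r\le3W_r$, we may assume $Z_r\le t_r^{5/8}V$ for all $r$.

*Step 4: uniform accuracy.* Let $v=H_rx-\hat z_r$ and $\gamma=\min(\ell,t_r^{1/4})/k$. A norm estimate with $O(\ell)$ rows gives $\eta^2\in[\gamma\|v\|^2,2\gamma\|v\|^2]$. Take a Gaussian block $\Gamma$ with $m_r=\lceil C\gamma^{-1}\log t_r\rceil$ rows, and put
$$\tilde z=\hat z_r+\Gamma^\top\Gamma v/m_r,\qquad e=\tilde z-H_rx .$$
Again the total over $r$ is $O(k)$ rows.

Each $e_c$ averages $m_r$ independent centered variables of subexponential norm $O(\|v\|)$. Bernstein's inequality gives $\Pr[|e_c|>u\eta]\le2t_r^{-au}$ for $u\ge1$, where the constant $a$ can be made as large as needed. Thus $\xi_c=(|e_c|-\eta)_+$ satisfies $\mathbb E\xi_c^j\lesssim\eta^jt_r^{-a}$ for $j=2,4$.

*Step 5: predictions.* If $k\tau/V<t_0$, put $C_B=0$. Then $\Phi_\tau\le2\sqrt\ell R$, and
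$$\mathbb E\sum_B\Phi_\tau(x_B)^2\le\tau\Phi_\tau+\Phi_\tau^2/N_*\lesssim\ell R^2/k,$$
as required.

Otherwise choose $r$ with $t_r\le k\tau/V<t_r^2$. Since $\eta^2\lesssim t_r^{7/8}V/k$, we have $3\eta\le\sqrt\tau$. Put
$$h(u)=\min\{\sqrt\tau,\ |u|+\eta,\ 3(|u|-\eta)_+\},\qquad C_B=\sum_{c\subset B}h(\tilde z_c)^2 .$$

Suppose $|u-y|\le\eta$. If $y^2\ge\tau$, then $h(u)=\sqrt\tau$. Otherwise $h(u)\le3|y|$ and $|h(u)-|y||\le2\eta$. As $h$ is 3-Lipschitz, arbitrary $u,y$ satisfy, with $\xi=(|u-y|-\eta)_+$,
$$|h(u)^2-\min(y^2,\tau)|\lesssim\eta|y|1[y^2<\tau]+\min(|y|,\sqrt\tau)\,\xi+\xi^2 .$$

Let $w_c$ be the signed tail sum in cell $c$. For a head $i$ in cell $c$, put
$$d_i=\sqrt\tau(|w_c|+\xi_c)+\tau\,1[c\text{ contains another head}].$$
Apply the last bound with $y=0$ in cells without a head, and with $y=\pm x_i$ in cells with one head. Bound the other cells by $\tau$ per head. This gives
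$$|C_B-\Phi_\tau(x_B)|\lesssim\sum_{\text{heads }i\in B}\big(\eta|x_i|1[x_i^2<\tau]+d_i\big)+\sum_{c\subset B}(\xi_c^2+w_c^2)+\sum_{\text{tail }i\in B}x_i^2 .$$

Square and sum over $B$. We may assume that every bucket has at most $\ell$ heads. The contributions are as follows.

- The $d_i$ contribute, in expectation, $O(\ell(K\tau R/N_r+K\tau^2t_r^{-a}+K^2\tau^2/N_r))=O(R^2/k)$.
- The $\xi_c^2$ contribute $O(M_r^{80}N_r\tau^2t_r^{-a})=O(R^2/k)$.
- By the fourth-moment bound for random signs, the last two terms contribute $O(\sum_{\rm tail}x_i^4+R^2/N_*)=O(R^2/k)$.
- The first term contributes at most $\eta^2X$, where $X=\sum_{\text{heads},\,x_i^2<\tau}n_ix_i^2$ and $n_i$ counts the heads in the bucket of $i$.

Finally, $\mathbb EX\le2E_\tau$, $\eta^2\lesssim(\ell/k)Z_r$, and $\mathbb EZ_r\le3W_r\le3(R+E_{\tau/2})$. Take square roots and apply Cauchy–Schwarz. ∎

**Proof of the upper bound in Theorem 1.** There are three cases.

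*Case 1: $k\le\varepsilon^{-1/2}$.* Lemma 3 gives a $k$-sparse $\hat x$ with $\|x-\hat x\|^2\lesssim R$, using $O(k\log N)=O(\varepsilon^{-2})$ rows. With as many rows again, Lemma 4 gives $x+e$, where $e\sim N(0,\sigma^2I)$ and $\sigma^2\lesssim\varepsilon^2R$. Let $S$ index the $k^4+2k$ largest entries of $x+e$.

Let $I$ index the entries of $x$ outside its top $k^4+k$. Their squares are at most $R/k^4$. Match each top-$k$ index $i\notin S$ with a distinct $j\in S\cap I$. Since $|x_i|\le|x_j|+|e_i|+|e_j|$,
$$0\le R'-R\le\frac{2\sqrt R}{k^2}\sum_{i\le k}|e_i|+2k\Big(\sum_{j\in I}x_j^4e_j^4\Big)^{1/4}+4k\|e\|_\infty^2 .$$
The right side has expectation $O(\sigma\sqrt R+k\sigma^2\log N)=O(\varepsilon R)$. Apply Markov's inequality and Lemmas 6 and 7.

*Case 2: $\varepsilon^{-1/2}<k\le\varepsilon^{-2}\ell$.* Now $\log N\lesssim\ell$, so the same $\hat x$ costs $O(k\ell)=O(\varepsilon^{-2}\ell^2)$ rows. Apply Lemmas 6 and 7 with $S=[N]$.

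*Case 3: $k>\varepsilon^{-2}\ell$.* Here $k$ is large, because $c_0$ is small. Use Lemma 8, and let $Q$ contain each bucket independently with probability $q=\ell/(\varepsilon^2k)$.

With probability $0.99$, $Q$ contains $O(qk)$ of the top $k$ entries and $O(qR)$ of the remaining energy. Lemma 3 then approximates $x_Q$ with squared error $O(qR)$, using $O(qk\log N)=O(\varepsilon^{-2}\ell^2)$ rows. Apply Lemma 6 to $x_Q$ with $S=[N]$, and use
$$\sum_BC_B(\tau)+\frac1q\Big(\hat\Phi_\tau(x_Q)-\sum_{B\subset Q}C_B(\tau)\Big).$$
Its error as an estimate of $\Phi_\tau(x)$ is
$$\sum_B\Big(\frac{1[B\subset Q]}q-1\Big)\big(\Phi_\tau(x_B)-C_B\big)+\frac{\hat\Phi_\tau(x_Q)-\Phi_\tau(x_Q)}q .$$

Given the buckets and predictions, the first sum is centered and has variance at most $q^{-1}\sum_B(\Phi_\tau(x_B)-C_B)^2$. Lemma 8 bounds it as in (5), because $\ell/(qk)=\varepsilon^2$. The second term obeys (5) by Lemma 6, Cauchy–Schwarz, and $\mathbb E E_t(x_Q)=qE_t(x)$. Apply Lemma 7.

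In each case, the failure probabilities total less than $1/3$. ∎

### The adaptive case

For a set $c$ of coordinates, write $\Pi_c=\sum_{i\ne j\in c}x_i^2x_j^2$. When $\Pi_c$ is small, one signed sum over $c$ behaves like a measurement of a single entry. The next lemma confines the large entries to such sets, without identifying them.

**Lemma 9.** Suppose $\Phi_\theta(x)\le m\theta$ for a known $\theta>0$ and integer $m\ge1$, and let $D\ge2$. With $O(m\log D)$ adaptive measurements in expectation, one can find disjoint cells $c$, numbering $O(m)$ in expectation, whose uncovered set $U$ satisfies
$$\mathbb E\|x_U\|^2\lesssim m\theta,\qquad\Pr[i\in U]\lesssim\min(1,\theta/x_i^2)^2,$$
and for which $\mathbb E\sum_c\Pi_c\lesssim m\theta^2/D$.

*Proof.* Scale so that $\theta=1$, and call an entry *large* if $x_i^2\ge1$. Hash into $m$ buckets and treat each separately.

For a bucket $B$, let $W=1+\Phi_1(x_B)$. Every fixed moment of $W$ is bounded, even conditional on a given coordinate lying in $B$. The bucket has at most $W$ large entries, and its other entries have total energy at most $W$.

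Make attempts $j=1,2,\dots$. Let $y$ be the currently uncovered part of the bucket. Measure $Z=\zeta_j\|y\|^2$, where $\zeta_j\sim\chi^2_8/8$. Stop if $Z\le j$.

Otherwise, put $\beta=\lceil Z^{1/4}\rceil\ge2$ and $t=8+\lceil\log_2D\rceil$. Split the uncovered coordinates randomly into $j$ groups, and give each coordinate $t$ independent labels in $\{1,\dots,\beta\}$. Shrink each group $t$ times as follows. With fresh signs $s_i$ and the next labels $a_i$, measure $\sum s_iy_i$ and $\sum s_ia_iy_i$ over the group. Keep the coordinates with the label nearest to the ratio of the second sum to the first. What remains of each group becomes a cell.

*Number of attempts.* Suppose $j\ge CW^4$, $\zeta_j\le10$, and the attempt does not stop. Then the largest uncovered entry $y_i$ is large, with $y_i^2\ge Z/(20W)$. It shares its group with another large entry with probability at most $W/j$.

If it does not, the other entries of its group that share its first $h$ labels have expected energy at most $W\beta^{-h}$. By Chebyshev's inequality, summed over $h$, some shrinking step loses $i$ with probability
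$$O(\beta^2W/y_i^2)=O(W^2/\sqrt j).$$

So every attempt with $j\ge CW^4$ stops or covers a large entry with probability at least $1/2$. The number $J$ of attempts is thus dominated by $CW^4$ plus a sum of at most $W+1$ geometric variables. It has bounded moments. The bucket uses $O(J^2\log D)$ measurements and produces at most $J^2$ cells.

*The cells.* Two coordinates of a cell share all $t$ labels, which has probability $\beta^{-t}\le1/(DZ^2)$. Each attempt therefore adds at most $\mathbb E\zeta_j^{-2}/D\lesssim1/D$ to $\sum\Pi_c$ in expectation.

*The uncovered part.* At the stop, $\|y\|^2\le J/\zeta_J$. Since $\zeta_j$ is independent of the event $J\ge j$,
$$\mathbb E\|y\|^4\le\sum_jj^2\Pr[J\ge j]\,\mathbb E\zeta_j^{-2}=O(1).$$
This also holds conditional on $i\in B$. Both assertions about $U$ follow. ∎

**Proof of the upper bound in Theorem 2.** Let $K$ be a large constant multiple of $k+\varepsilon^{-2}$, and reset $\varepsilon=K^{-1/2}$. Theorem 1 at constant accuracy, with a median of repetitions, gives $V\in[R,2R]$ with probability $0.99$ from $O(k)$ measurements. Condition on such a $V$. If $V=0$, output $0$.

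Put
$$L=\lceil\tfrac34\log_2K\rceil,\qquad\theta_l=2^{-l}V/K,\qquad m_l=\lceil CK(0.7)^l\rceil,\qquad D_l=9^{l+1}.$$

*Measurements.* Start with $Q_0=[n]$. At each level $0\le l\le L$:

1. Apply Lemma 9 to $x_{Q_l}$ with parameters $\theta_l,m_l,D_l$.
2. Measure a sum $y_c$ over each cell, with fresh random signs.
3. Regard the cells and the uncovered single coordinates of $Q_l$ as *units*. Keep each unit independently with probability $1/3$ to form $Q_{l+1}$.

Each coordinate lies in $Q_l$ with probability $3^{-l}$, so $\mathbb E\Phi_{\theta_l}(x_{Q_l})\le2K(2/3)^l\theta_l$. With probability $0.99$, the hypothesis of Lemma 9 holds at every level. Below, expectations at a level are restricted to the event that it holds there, which is determined before that level begins. The expected cost is $O(\sum_l(l+1)m_l)=O(K)$.

*Total energy.* Add the values $y_c^2$ at level $0$ to a norm estimate of the uncovered part, made with $O(K)$ rows. Given the cells, their sum is unbiased and has variance $2\sum\Pi_c$. By Lemma 9, the result estimates $\|x\|^2$ with expected error $O(\varepsilon R)$.

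*Energy above the threshold.* Let $\Lambda_\tau(x)=\sum_i(x_i^2-\tau)_+$, so that $F(\tau)=\|x\|^2-\Lambda_\tau(x)-k\tau$. For a unit $u$, put $\hat\Lambda_u=(y_u^2-\tau)_+$ if it is a cell, and $\hat\Lambda_u=0$ otherwise. Estimate $\Lambda_\tau(x)$ by
$$\sum_{l<L}3^l\sum_{u\text{ at level }l}\big(1-3\cdot1[u\text{ kept}]\big)\hat\Lambda_u+3^L\sum_{u\text{ at level }L}\hat\Lambda_u .$$
With $\Lambda_\tau(x_u)$ in place of $\hat\Lambda_u$, this expression telescopes to $\Lambda_\tau(x)$ exactly.

For a cell $c$,
$$|\hat\Lambda_c-\Lambda_\tau(x_c)|\le\big|y_c^2-\|x_c\|^2\big|+\|x_c\|^2-\|x_c\|_\infty^2 ,$$
and the right side has mean square $O(\Pi_c)$. Lemma 9 and identity (1) now give, at level $l$,
$$\begin{aligned}\mathbb E\sum_u(\hat\Lambda_u-\Lambda_\tau(x_u))^2&\lesssim\frac{m_l\theta_l^2}{D_l}+3^{-l}\sum_i\min(1,\theta_l/x_i^2)^2(x_i^2-\tau)_+^2\\&\lesssim3^{-l}\big(K\theta_l^2+\theta_lG(\tau)\big).\end{aligned}$$

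Given the units and their measurements, the factors $1-3\cdot1[u\text{ kept}]$ are independent and centered. Since $(3/2)^L\lesssim\sqrt K$, the levels below $L$ contribute expected error
$$\lesssim\sum_{l<L}3^{l/2}\Big(\sqrt K\theta_l+\sqrt{\theta_lG(\tau)}\Big)\lesssim\varepsilon R+\sqrt{\varepsilon RG(\tau)} .$$

At level $L$, Cauchy–Schwarz bounds the contribution of the cells by $O(3^Lm_L\theta_L/\sqrt{D_L})=O(\varepsilon R)$. The uncovered coordinates contribute
$$\lesssim\sum_i\min(1,\theta_L/x_i^2)^2(x_i^2-\tau)_+\le k\theta_L+\theta_L^2R/\tau^2 .$$
This is $O(\varepsilon R)$ whenever $\tau\ge\tau_0:=VK^{-3/2}$.

*Decoding.* The maximum of $F$ on $[\tau_0,V+\tau_0]$ is within $k\tau_0\le2\varepsilon R$ of $R$. On that interval $G\lesssim kR$, and the estimates satisfy (3). Lemma 5 returns $R\pm O(\varepsilon R)$.

Finally, abort if the number of measurements exceeds a large constant times $K$. By Markov's inequality, the total failure probability remains below $1/3$. ∎

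## WHAT IS CLAIMED

For exact real linear measurements, success probability $2/3$ on each signal, $0<\varepsilon\le1/4$ and $n\ge C(k+\varepsilon^{-3})$:

1. Estimating $\|A-R^k_{opt}\|_2^2$ within a factor $1\pm\varepsilon$ takes $\Theta(k+\varepsilon^{-2}\log^2(2k))$ non-adaptive measurements.
2. The same task takes $\Theta(k+\varepsilon^{-2})$ adaptive measurements.
3. Adaptivity therefore saves a factor $\Theta(\log^2(2k))$ when $\varepsilon\le k^{-1/2}$, and never a factor of larger order.
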